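# The error-driven MaxEnt model of the acquisition of gradient phonotactics: how fast to let the faithfulness constraints rise

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees available for error-driven phonotactic learners concern the line between licit and illicit forms. This paper shows that the standard error-driven MaxEnt learner, with suitably decreasing updates, also learns how probable each form is. I assume finitely many forms, symmetric faithfulness, random data, and a connected language definable by markedness alone. The learner then converges to exactly that language, with no initial bias for markedness. If the frequencies are log-linear, its doubled markedness weights reproduce them. Furthermore, the weight of each contrastive faithfulness constraint converges, up to a common shift, to the logarithm of its functional load. These results hold for a window of power-law promotion schedules which is sharp in the worst case. A variant with capped faithfulness weights becomes accurate on minimal pairs, on average, after polynomially many data.

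Sections 1–2 describe the learning problem and the model. Section 3 states the main theorem and relates it to earlier work. Sections 4–6 prove it. Section 7 shows what goes wrong when the faithfulness ($\mathcal F$) constraints rise more slowly or more quickly. Section 8 turns to efficiency.

## 1 Categorical and gradient phonotactics

Speakers know which forms are licit, and they also know that some licit forms are better than others. These two kinds of knowledge have largely been modeled separately. In one tradition, the learner maps each observed form to itself and adjusts markedness ($\mathcal M$) and faithfulness accordingly (Hayes, 2004; Prince and Tesar, 2004; Magri, 2013, 2014). In the other, the learner fits a distribution over surface forms using markedness only, and so has no way of repairing an illicit form (Hayes and Wilson, 2008). I will show that a learner of the first kind also solves the second problem.

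Let $X$ be a finite set of forms. The $m$ markedness constraints assign each form $x$ a violation vector $M(x)\in\mathbb N^m$. Each form has a faithful candidate, which violates no $\mathcal F$ constraint, and finitely many unfaithful ones. I call an unfaithful candidate of $/x/$ with surface form $[z]$ an *arc* $e:x\to z$. The $f$ faithfulness constraints assign it a violation vector $F(e)\in\mathbb N^f$, whose entries sum to $|e|$. Write $\Delta_e=M(z)-M(x)$. The assumptions (1) are in force throughout.

(1) a. *Discernibility*: $|e|\ge1$ for every arc.

  b. *Symmetry*: an involution matches each arc $e:x\to z$ with an arc $\bar e:z\to x$ such that $F(\bar e)=F(e)$.

Condition (1b) strengthens Magri's symmetric candidacy. Context-free IDENT constraints satisfy it. Reversal exchanges MAX and DEP, so these are admitted only as a single constraint which counts both.

The data are drawn independently from a distribution $\nu$, whose support $L$ is the target language. An arc which starts in $L$ is *internal* if it ends in $L$ and is an *exit* otherwise. The language is *$\mathcal M$-definable* if some vector $a\in\mathbb R^m$ satisfies (2).

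(2) $a\cdot M$ is constant on $L$ and exceeds that constant by at least $1$ outside $L$.

Given an integer $r\ge1$, call an arc *short* if $|e|\le r$. The language has *reach* $r$ if short internal arcs connect all its forms and every illicit form has a short arc into $L$. When all forms are candidates of each other, every language has some reach.

In that case, the $\mathcal F$-irrelevant languages of Magri (2013, 2014) are all $\mathcal M$-definable. Such a language is generated by every refinement of a partial ranking which orders no two $\mathcal F$ constraints. One refinement places first the $\mathcal M$ constraints which lie below no $\mathcal F$ constraint, then all $\mathcal F$ constraints, and then the rest. By (1a), its language consists of the forms which minimize the first block lexicographically. On a finite set, these are the minimizers of a weighted sum.

Finally, $\nu$ is *log-linear* if some $\omega\in\mathbb R^m$ satisfies (3).

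$$\nu(y)\propto\exp(-\omega\cdot M(y))\qquad\text{for } y\in L \tag{3}$$

The log-linear distributions on $\mathcal M$-definable languages are exactly the Hayes–Wilson distributions with real weights, together with their limits (Barndorff-Nielsen, 1978). They thus combine absolute bans with graded preferences.

## 2 The error-driven MaxEnt model

A MaxEnt grammar (Goldwater and Johnson, 2003) has markedness weights $w\in\mathbb R^m$ and nonnegative faithfulness weights $v\in\mathbb R^f$. Define

$$h_e=w\cdot\Delta_e+v\cdot F(e),\qquad Z_x=1+\sum_{e\text{ from }x}\exp(-h_e). \tag{4}$$

On input $/x/$, the grammar picks the faithful candidate with probability $1/Z_x$ and the arc $e$ with probability $\exp(-h_e)/Z_x$. The learner is that of Jäger (2007), trained on faithful mappings.

**Algorithm 1** *The error-driven MaxEnt model*

```
Initialize w arbitrarily and v to arbitrary nonnegative values
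For t = 1, 2, ...
  1  draw a form [y] from ν
  2  sample a candidate for /y/ from the current grammar
  3  if that candidate is an arc e, update the weights by (5)
```

(5) a. Add $\eta_t\Delta_e$ to the markedness weights $w$;

  b. add $p_tF(e)$ to the faithfulness weights $v$.

The learner stores no data and never sees an illicit input. Its markedness weights are not truncated at zero. The *plasticity* $\eta_t$ and the *promotion amount* $p_t$ decrease as in (6), where $\eta,p>0$ are arbitrary.

$$\eta_t=\eta\,t^{\mu-1},\qquad p_t=p\,t^{\varphi-1},\qquad 0<\mu\le\tfrac13,\quad\varphi\le\mu \tag{6}$$

Let $S_t=p_1+\dots+p_t$. It has order $t^\varphi$ if $\varphi>0$ and order $\log t$ if $\varphi=0$.

A run *succeeds* if two conditions hold as $t\to\infty$. For each licit input, the probability of the faithful candidate tends to $1$. And for each input whatsoever, the probability of an illicit output tends to $0$.

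The learner's gradient knowledge is read off its current weights as the distribution (7) on $X$.

$$q(x)\propto\exp(-2\,w\cdot M(x)) \tag{7}$$

The factor $2$ has a direct interpretation. For an arc $e:y\to z$, symmetry gives $q(z)/q(y)=\exp(-h_e)/\exp(-h_{\bar e})$. Thus $q$ compares the odds of turning $y$ into $z$ with the odds of the opposite change.

## 3 The problem of two-sided $\mathcal F$-control

The $\mathcal F$ constraints of this model must rise without bound, or licit forms keep being altered. Yet they must not overtake the $\mathcal M$ constraints which exclude the illicit forms. Is there a schedule which does both? And once errors have become rare, what have they taught the learner about frequencies?

### 3.1 The main guarantee

Define the *functional load* of the $k$th faithfulness constraint as in (8). The sum runs over the internal arcs $e:y\to z$ with $F_k(e)=|e|=1$.

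$$B_k=\sum_e\sqrt{\nu(y)\,\nu(z)} \tag{8}$$

This is a frequency-weighted count of the minimal pairs which the constraint keeps apart. The constraint is *contrastive* if $B_k>0$.

**Theorem 1** *Assume (1) and (6). Let $L$ be $\mathcal M$-definable with reach $r$, and suppose that*

$$\boxed{\;0\le\varphi<\frac{\mu}{2r}\;} \tag{9}$$

*Then, from any initial weights, the following hold with probability one.*

*(a) The run succeeds. A licit input is altered with probability $O(1/S_t)$, and any input yields an illicit output with probability $O(S_t^{2r}/t^\mu)$.*

*(b) If $\nu$ is log-linear, then $q$ converges to $\nu$ on all of $X$.*

*(c) If $\nu$ is log-linear, every contrastive constraint has weight $v_k=\log S_t+\log B_k+o(1)$.* ■

The choice $\varphi=0$, namely $p_t=p/t$, satisfies (9) for every $r$. The learner therefore needs no information about the target. The implied constants in (a) depend on the typology, the target and the run.

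If $\nu$ is log-linear and all $\mathcal F$ constraints are contrastive, theorem 1 determines the whole limiting grammar. Substitute (b) and (c) into (4). An illicit input is then repaired by those arcs $e:x\to z$ into $L$ which have the least $|e|$, with limiting probabilities proportional to (10).

$$\sqrt{\nu(z)}\ \prod_k B_k^{-F_k(e)} \tag{10}$$

The learner thus acquires specific repairs without having seen an alternation. These repairs depend neither on the initial weights nor on the schedule chosen within (6) and (9).

### 3.2 Two examples

Magri (2014) considers the language {absa, apza} over the forms {apsa, apza, absa, abza}. It is defined by the constraint against agreement in voicing, and it has reach $2$. Every distribution with this support is log-linear. For $0\le\varphi<\mu/4$, the learner thus excludes the two illicit forms. Moreover, the weight against voiced fricatives minus the weight against voiced stops converges to $\frac12\log\frac{\nu(\text{absa})}{\nu(\text{apza})}$.

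Next, consider the forms {t, d, s, z}, all candidates of each other, with IDENT constraints for voicing and continuancy. Let the $\mathcal M$ constraints penalize voicing, frication, and their combination. The language {t, d, s} has reach $1$, and again every distribution with this support is log-linear. The two functional loads are $2\sqrt{\nu(\mathrm t)\nu(\mathrm d)}$ and $2\sqrt{\nu(\mathrm t)\nu(\mathrm s)}$. By (10), the learner ends up repairing /z/ to [s] and to [d] in the ratio $\nu(\mathrm s):\nu(\mathrm d)$.

### 3.3 Earlier work

Magri (2013, 2014) proves restrictiveness on $\mathcal F$-irrelevant languages for convergent ranking learners whose $\mathcal F$ constraints stay well below the initial height of the $\mathcal M$ constraints. I take from that work the problem of $\mathcal F$-control and the idea of exploiting symmetry. That result allows any order of the data and does not need symmetric violations. Theorem 1 concerns weights instead of rankings, dispenses with the initial bias, and adds frequencies and repairs.

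Boersma and Pater (2016) prove convergence for Harmonic Grammar learners on non-varying input-output data. With faithful data, such convergence is compatible with accepting every form. Jesney and Tessier (2011) propose a lower plasticity for faithfulness as a source of restrictiveness. Coetzee and Pater (2008) find in simulations that weights learned from faithful mappings reflect gradient co-occurrence restrictions. Boersma (2008) derives frequency effects on the ranking of faithfulness in a different model. The notion of functional load is classical (Martinet, 1952). I know of no earlier proof of the limits (b) and (c) or of the window (9).

The square root behind (7) is known in statistics. It appears in minimum probability flow (Sohl-Dickstein et al., 2011), in interaction screening (Vuffray et al., 2016), and in locally balanced sampling (Zanella, 2020). Those methods build it into an objective or a sampler. Here it has to emerge from sampled errors, while the $\mathcal F$ weights diverge and part of $X$ is being excluded. The logarithmic growth of weights, and the split into convergent and divergent directions, are familiar from logistic regression (Soudry et al., 2018; Ji and Telgarsky, 2019).

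## 4 $\mathcal F$-controlling with a decreasing promotion amount

Sections 4–6 assume the hypotheses of theorem 1. Statements about a run hold with probability one. The letters $c,C$ denote positive constants which may vary from line to line and may depend on the run, but not on $t$. I write $E_t$ for expectation given the first $t-1$ rounds, and often omit the time index.

I use two standard facts. First, a martingale converges if its increments are bounded by a deterministic square-summable sequence. Second, suppose that nonnegative adapted sequences satisfy $E_tV_{t+1}\le V_t-A_t+A'_t$. Then, almost surely on the event $\sum A'_t<\infty$, the sequence $V_t$ converges and $\sum A_t<\infty$ (Robbins and Siegmund, 1971).

The *flow* of an arc $e$ from a licit form $y$ is $\pi_e=\nu(y)\exp(-h_e)/Z_y$, the probability that $e$ triggers the next update. Let $\pi_{\rm out}$ be the total flow of the exits. Define

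$$\mathcal L(w,v)=\sum_{y\in L}\nu(y)\log Z_y,\qquad g=-\nabla_w\mathcal L=\sum_e\pi_e\Delta_e. \tag{11}$$

The function $\mathcal L$ is nonnegative, convex, and nonincreasing in $v$. Its derivatives of orders one to three are uniformly bounded, since they are averages of cumulants of bounded variables. The expected update of $w$ is $\eta_tg_t$, so that

$$E_t\mathcal L_{t+1}\le\mathcal L_t-\eta_t\|g_t\|^2+O(\eta_t^2).$$

Hence $\mathcal L_t$ is bounded and $\sum\eta_t\|g_t\|^2<\infty$. In particular, $Z_y$ is bounded for each licit $y$. This yields (12a). Then (12b) follows from $h_e+h_{\bar e}=2v\cdot F(e)$, and (12c) follows from (2).

(12) a. $c\exp(-h_e)\le\pi_e\le\exp(-h_e)$;

  b. $\max(\pi_e,\pi_{\bar e})\ge c\exp(-v\cdot F(e))$ for internal $e$;

  c. $\pi_{\rm out}\le a\cdot g\le\|a\|\,\|g\|$.

Different arcs can have flows of very different orders, so a slight imbalance on a frequent error might seem able to hide a large imbalance on a rare one. The next lemma excludes this. It is in the spirit of the uniform bounds for weighted least squares (Stewart, 1989).

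**Lemma 1** *There is a constant $C_0$, depending only on the typology, $L$ and $a$, with the following property. Suppose $u\in\mathbb R^m$ and $\rho>0$ satisfy $|\log(\pi_{\bar e}/\pi_e)-2u\cdot\Delta_e|\le\rho$ for all internal $e$. Then each internal $e$ satisfies*

$$|u\cdot\Delta_e|\le C_0\rho\qquad\text{or}\qquad(\pi_e+\pi_{\bar e})\tanh(\rho/2)\le C_0\|g\|.$$

*Proof.* For a set $I$ of internal arcs, let $\Pi_I$ be the orthogonal projection on the span of their vectors $\Delta_e$. The quantity $\max_{e'\in I}|u\cdot\Delta_{e'}|$, read as $0$ for empty $I$, is a norm of $\Pi_Iu$ on that span. There are finitely many sets $I$. Hence some $K\ge2$ satisfies

$$|\Pi_Iu\cdot\Delta_e|\le K\max_{e'\in I}|u\cdot\Delta_{e'}|$$

for all $u$, all $I$ and all internal $e$.

Let $N$ be the number of internal arcs. One of the intervals $(\rho K^j,\rho K^{j+1}]$ with $0\le j\le N$ contains none of the numbers $|u\cdot\Delta_e|$. Let $I$ consist of the internal arcs with $|u\cdot\Delta_e|\le\rho K^j$. These satisfy the first alternative.

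Put $d=u-\Pi_Iu$. Then $d\cdot\Delta_e$ vanishes on $I$. On the other internal arcs it has the same nonzero sign as $u\cdot\Delta_e$. Only finitely many sign patterns are possible. We may thus replace $d$ with a vector which has the same signs, has norm bounded independently of $u$ and $\rho$, and has $|d\cdot\Delta_e|\ge1$ on the internal arcs outside $I$.

For those arcs, $\log(\pi_{\bar e}/\pi_e)$ has the sign of $u\cdot\Delta_e$ and absolute value at least $\rho$. Therefore

$$-d\cdot g+\sum_{\rm exits}\pi_e\,d\cdot\Delta_e=\frac12\sum_{\rm internal}(\pi_{\bar e}-\pi_e)\,d\cdot\Delta_e\ \ge\ \frac{\tanh(\rho/2)}2\sum_{{\rm internal},\,e\notin I}(\pi_e+\pi_{\bar e}). \tag{13}$$

By (12c), the left side is at most a fixed multiple of $\|g\|$. This gives the second alternative. ■

For an internal arc $e:y\to z$, symmetry gives

$$\log\frac{\pi_{\bar e}}{\pi_e}=2w\cdot\Delta_e+\log\frac{\nu(z)}{\nu(y)}+\log\frac{Z_y}{Z_z}. \tag{14}$$

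The last two terms are bounded. Lemma 1 thus applies with $u=w$ and a constant $\rho$. At each time, each internal arc satisfies

$$|w\cdot\Delta_e|\le C\qquad\text{or}\qquad\pi_e+\pi_{\bar e}\le C\|g\|. \tag{15}$$

In either case, $\pi_e\le C\exp(-v\cdot F(e))+C\|g\|$. The next lemma turns bounds on flows into bounds on weights.

**Lemma 2** *Let $s_t$ be adapted, with increments $\xi_t=s_{t+1}-s_t\ge0$ bounded by a deterministic square-summable sequence. Let $b_t>0$ tend to zero, with $\Gamma_t=b_1+\dots+b_t\to\infty$. With probability one, the following hold for every $B>0$.*

*(a) If eventually $E_t\xi_t\le Bb_t\exp(-s_t)+\epsilon_t$ for a summable sequence $\epsilon_t\ge0$, then $s_t\le\log(B\Gamma_t)+o(1)$.*

*(b) If eventually $E_t\xi_t\ge Bb_t\exp(-s_t)$, then $s_t\ge\log(B\Gamma_t)-o(1)$.*

*Proof.* Fix a run on which $\sum(\xi_t-E_t\xi_t)$ converges. Put $\zeta_t=\min\{E_t\xi_t,\,Bb_t\exp(-s_t)\}$ in case (a), and $\zeta_t=E_t\xi_t$ in case (b). Then $\sum(\xi_t-\zeta_t)$ converges. The sequence $s'_t=s_t+\sum_{j\ge t}(\xi_j-\zeta_j)$ equals $s_t+o(1)$ and has increments $\zeta_t\to0$. Hence

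$$\exp(s'_{t+1})-\exp(s'_t)=(1+o(1))\exp(s_t)\,\zeta_t.$$

This is at most $(B+o(1))b_t$ in case (a), and at least $(B-o(1))b_t$ in case (b). Summing over $t$ proves both claims. ■

Since $2\varphi<\mu$, the series $\sum p_t^2/\eta_t$ converges. By Cauchy–Schwarz, so does $\sum p_t\|g_t\|$. By (12c) and (15), the expected increment of $v_k$ is at most $Cp_t\exp(-v_k)+Cp_t\|g_t\|$. By (1a) and (12b), the expected increment of $v\cdot F(e)$, for internal $e$, is at least $cp_t\exp(-v\cdot F(e))$. Lemma 2 with $b_t=p_t$ now controls the $\mathcal F$ constraints from both sides.

(16) a. $v_k\le\log S_t+C$ for every $k$;

  b. $v\cdot F(e)\ge\log S_t-C$ for every internal $e$.

Substituting (16) into the bounds on the flows gives (17).

(17) a. $\sum_e\pi_e\le C(1/S_t+\|g\|)$;

  b. $\max(\pi_e,\pi_{\bar e})\ge cS_t^{-r}$ for every short internal $e$.

## 5 Balancing the errors among licit forms

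This section shows that $g$ becomes negligible compared with the flows in (17b). Opposite errors must then balance.

Let $U$ be the span of the differences $M(z)-M(y)$ between licit forms. Since $L$ has reach $r$, the vectors $\Delta_e$ of the short internal arcs already span $U$. Let $H$ be the Hessian of $\mathcal L$ with respect to $w$. For $g\ne0$ and $n=g/\|g\|$, I claim that

$$n\cdot Hn\ \overset{(a)}{\ge}\ c\sum_e\pi_e(n\cdot\Delta_e)^2\ \overset{(b)}{\ge}\ c\min\{\|g\|,\,S_t^{-r}\}. \tag{18}$$

For step (18a), note that $n\cdot Hn$ is the $\nu$-average of the variance of $n\cdot\Delta$ over the candidates of a licit form. A variable with values $x_i$ and probabilities $P_i$ has variance $\sum_{i<j}P_iP_j(x_i-x_j)^2$. Keep only the pairs which include the faithful candidate, whose value is $0$ and whose probability is at least $c$.

For step (18b), split $g=g_{\rm in}+g_{\rm out}$ into the contributions of the internal arcs and of the exits. There are two cases.

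- Suppose $n\cdot g_{\rm out}\ge\|g\|/2$. Cauchy–Schwarz gives $\|g\|^2/4\le\pi_{\rm out}\sum_e\pi_e(n\cdot\Delta_e)^2$. By (12c), the sum is at least $c\|g\|$.
- Otherwise $n\cdot g_{\rm in}\ge\|g\|/2$. The vector $g_{\rm in}$ lies in $U$, and by (12c) its norm is at most $C\|g\|$. It is thus a combination of the short internal $\Delta_e$ with coefficients of size at most $C\|g\|$. So one of these arcs has $|n\cdot\Delta_e|\ge c$, as does its reverse. By (17b), the sum is at least $cS_t^{-r}$.

Two elementary observations will each be used twice. First, for $u\ne0$,

$$\|u+d\|\le\|u\|+\frac{u\cdot d}{\|u\|}+\frac{\|d\|^2}{2\|u\|}. \tag{19}$$

Second, I need the following *barrier principle*. Let $\sum N_t$ converge. Suppose that, for all large $t$, we have $Y_{t+1}\le Y_t+1$ when $Y_t<K$, and $Y_{t+1}\le Y_t+N_t$ when $Y_t\ge K$. Then $Y_t$ is bounded above. Indeed, each late excursion above $K$ starts below $K+1$ and gains at most a sum of consecutive terms $N_t$.

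By (9), we can fix $\beta$ with $r\varphi<\beta<\mu/2$. Then $t^{-\beta}=o(S_t^{-r})$. Moreover, $t^\beta\eta_t$ is square-summable, because $\beta+\mu<1/2$. Put $Y_t=t^\beta\|g_t\|$ and $\gamma_t=g_{t+1}-g_t$. The bounds on the derivatives of $\mathcal L$ give, with deterministic constants,

$$\|\gamma_t\|=O(\eta_t),\qquad E_t\gamma_t=-\eta_tHg_t+O\Big(p_t\sum_e\pi_e+\eta_t^2\Big).$$

When $Y_t<1$ and $t$ is large, the first bound gives $Y_{t+1}\le Y_t+1$. When $Y_t\ge1$ and $t$ is large, the minimum in (18) is at least $t^{-\beta}$. Combining (17a), (18), (19) and $p_t/S_t\le C/t$, we get

$$Y_{t+1}\le Y_t+Y_t\big(t^{-1}-ct^{\mu-\beta-1}+Ct^{\beta-1}+Ct^{\varphi-1}\big)+N_t+Ct^{2\beta}\eta_t^2. \tag{20}$$

Here $N_t=(t+1)^\beta\,n\cdot(\gamma_t-E_t\gamma_t)$ when $Y_t\ge1$, and $N_t=0$ otherwise. These are martingale increments of size $O(t^\beta\eta_t)$. The last two terms of (20) therefore have convergent sums. The bracket is eventually negative, because $\mu-\beta>\beta>\varphi\ge0$. The barrier principle yields

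$$\|g_t\|=O(t^{-\beta})=o(S_t^{-r}). \tag{21}$$

By (17a), the total flow is thus $O(1/S_t)$. This proves the claim about licit inputs in theorem 1a. In particular, $Z_y\to1$ for every licit $y$.

By (17b) and (21), the second alternative in (15) eventually fails for every short internal arc. These arcs span $U$, and hence:

(22) The projection of $w$ on $U$ is bounded.

Now suppose that $\nu$ is log-linear. The right side of (14) then equals $2(w-\omega/2)\cdot\Delta_e+o(1)$. For any fixed $\rho>0$, lemma 1 eventually applies with $u=w-\omega/2$. Its second alternative again fails eventually for every short internal arc. As $\rho$ is arbitrary,

$$(w-\omega/2)\cdot(M(z)-M(y))\to0\qquad\text{for all }y,z\in L. \tag{23}$$

## 6 Keeping the illicit forms out

The next step is to show that the $\mathcal M$ constraints stay ahead on the illicit forms. This step does not use log-linearity, and is vacuous if $L=X$.

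Let $w^\perp$ be the projection of $w$ on $U^\perp$. Note that $a\in U^\perp$. Let $Y_t$ now be the distance from $w^\perp$ to the nonempty closed convex set

$$Q_t=\{u\in U^\perp:\ u\cdot\Delta_e+v_t\cdot F(e)\ge\mu\log t\ \text{ for every exit }e\}. \tag{24}$$

Define the *deficit* of an exit as $D_e=\mu\log t-w^\perp\cdot\Delta_e-v\cdot F(e)$. Suppose $Y_t>0$. Then the largest deficit $D_{\max}$ is positive and $w^\perp+D_{\max}a\in Q_t$, so $D_{\max}\ge Y_t/\|a\|$. By (12a) and (22), the flow of an exit lies between $ct^{-\mu}\exp(D_e)$ and $Ct^{-\mu}\exp(D_e)$.

Let $u_t$ be the point of $Q_t$ closest to $w_t^\perp$. Since $v$ never decreases, $u_t+(\mu/t)a$ belongs to $Q_{t+1}$. Thus

$$Y_{t+1}\le\|w_{t+1}^\perp-u_t\|+\mu\|a\|/t.$$

In particular, $Y_{t+1}\le Y_t+1$ for large $t$.

Suppose $Y_t\ge1$ and let $n=(w_t^\perp-u_t)/Y_t$. Then

$$E_t\big[n\cdot(w^\perp_{t+1}-w^\perp_t)\big]\ \overset{(a)}{\le}\ -\frac{\eta_t}{Y_t}\sum_{\rm exits}\pi_eD_e\ \overset{(b)}{\le}\ \frac{C-c\exp(Y_t/\|a\|)}{t}. \tag{25}$$

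In step (25a), I have used that $n\cdot\Delta_e=0$ for internal arcs, while $u_t\in Q_t$ gives $n\cdot\Delta_e\le-D_e/Y_t$ for exits. In step (25b), I have kept the term of the largest deficit. Each other term $\pi_eD_e$ is at least $-Ct^{-\mu}$, because $x\exp(x)\ge-1$.

By (19), whenever $Y_t\ge1$ we obtain

$$Y_{t+1}\le Y_t+\frac{C-c\exp(Y_t/\|a\|)}t+N_t+O(\eta_t^2).$$

Here $N_t$ is $n\cdot(w^\perp_{t+1}-w^\perp_t)$ minus its conditional expectation, and is set to zero when $Y_t<1$. These are martingale increments of size $O(\eta_t)$. The fraction is negative once $Y_t$ exceeds some constant. By the barrier principle, $Y_t$ is bounded. Together with (22), this gives

$$h_e\ge\mu\log t-C\qquad\text{for every exit }e. \tag{26}$$

Every illicit form $z$ is the endpoint of a short exit, by symmetry and the definition of reach. Apply (26) and (16a) to that exit. By (22), $w\cdot M$ varies only by a bounded amount over $L$. Hence

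$$w\cdot(M(z)-M(y))\ge\mu\log t-r\log S_t-C\qquad\text{for all }z\notin L,\ y\in L. \tag{27}$$

Every input has a licit candidate with at most $r$ faithfulness violations. By (16a), these cost at most $r\log S_t+C$. Comparing any illicit candidate with that one, (27) bounds its probability by $CS_t^{2r}/t^\mu$. This tends to zero by (9), which completes the proof of theorem 1a.

Suppose from now on that $\nu$ is log-linear. By (23), the ratios $q(z)/q(y)$ between licit forms converge to $\nu(z)/\nu(y)$. By (27), the mass of $q$ outside $L$ vanishes. This proves theorem 1b.

For theorem 1c, let $F_k$ be contrastive. By (23) and $Z_y\to1$, each internal arc $e:y\to z$ has flow

$$\pi_e=(1+o(1))\sqrt{\nu(y)\nu(z)}\,\exp(-v\cdot F(e)). \tag{28}$$

Consider an internal arc with $F_k(e)\ge1$ and $|e|\ge2$. The sequence $s_t=v\cdot F(e)-v_k$ is nondecreasing, and it gains at least $p_t$ whenever $e$ triggers an update. Suppose it were bounded. By (28) and (16a), its expected increments would be at least $cp_t/S_t$. The sum of these diverges because $S_t\to\infty$, while the martingale part of $s_t$ converges. This is a contradiction. Hence $s_t\to\infty$ and $\pi_e=o(\exp(-v_k))$.

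The expected increment of $v_k$ is therefore $(B_k+o(1))\,p_t\exp(-v_k)$ plus the contribution of the exits. That contribution lies between $0$ and $Cp_t\|g_t\|$, and is summable. Both parts of lemma 2 apply, with $B$ arbitrarily close to $B_k$. This completes the proof of theorem 1.

## 7 Against slower and faster promotion

Suppose first that $\varphi<0$. Then $\sum p_t$ converges and $v$ is bounded. For an internal arc $e:y\to z$,

$$(Z_y-1)(Z_z-1)\ge\exp(-h_e-h_{\bar e})=\exp(-2v\cdot F(e))\ge c.$$

So $Z_y$ and $Z_z$ cannot both tend to $1$, and the run fails.

For faster promotion, note that the derivation of (12a), (12b) and (16b) works for all $0\le\varphi\le\mu$ and all languages.

Suppose $\varphi\ge\mu/(2r)$. Take three forms $y,y',x$, with one arc from each to each other. Let a single $\mathcal M$ constraint assign one violation to $x$ and none to $y,y'$. Let a single $\mathcal F$ constraint assign one violation to the arcs between $y$ and $y'$, and $r$ violations to the others. The language $\{y,y'\}$ is $\mathcal M$-definable and has reach $r$.

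By (16b), $rv\ge\frac\mu2\log t-C$. The weight $w$ never decreases, and its expected increment is at most

$$\eta_t\exp(-w-rv)\le Ct^{\mu/2-1}\exp(-w).$$

Lemma 2a gives $w\le\frac\mu2\log t+C\le rv+C$. Hence $Z_x=1+2\exp(w-rv)$ is bounded. The illicit form $x$ keeps surfacing with probability bounded away from zero.

Finally, suppose $\varphi=\mu$, so that the promotion amount is a fixed fraction of the plasticity. Consider any target for which all $\mathcal F$ constraints are contrastive. By (16b), each $v_k$ is at least $\mu\log t-C$, so that $\mathcal L(0,v)\le Ct^{-\mu}$. Convexity gives $w\cdot g\le\mathcal L(0,v)-\mathcal L(w,v)\le\mathcal L(0,v)$. Therefore

$$E_t\|w_{t+1}\|^2\le\|w_t\|^2+2\eta_t\mathcal L(0,v_t)+O(\eta_t^2). \tag{29}$$

The last two terms are at most $C/t$. By the Robbins–Siegmund theorem, $\|w_t\|^2/(\log t)^{3/2}$ converges. Thus $\|w_t\|=o(\log t)$, and $h_e\to\infty$ for every arc, including those which start from illicit forms. Theorem 2 collects these conclusions.

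**Theorem 2** *Assume (1) and (6), with any initial weights and any $\eta,p>0$.*

*(a) If $\varphi<0$, every run fails on every language which has an internal arc.*

*(b) For each $r$, there is a typology with an $\mathcal M$-definable language of reach $r$ on which the run fails with probability one whenever $\varphi\ge\mu/(2r)$.*

*(c) If $\varphi=\mu$ and all $\mathcal F$ constraints are contrastive, then with probability one the grammar converges to the identity map on all of $X$.* ■

Among the schedules (6), condition (9) is thus necessary and sufficient for success on all $\mathcal M$-definable languages of reach $r$. In the situation of (c), the learner ends up accepting every form, however small the fixed ratio $p/\eta$ and however large the initial advantage of markedness.

## 8 $\mathcal F$-controlling efficiently with a ceiling

Theorem 1 is asymptotic. This section gives a finite-time bound for a variant of the model. All weights start at zero, the amounts $\eta_t=p_t=\eta$ are constant, and each $\mathcal F$ weight is truncated at a ceiling $\Lambda$. Magri (2014) shows that a ceiling can keep a ranking learner from converging. Here the aim is a prescribed accuracy $\delta\in(0,1)$, and a ceiling suffices.

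Let $L$ be $\mathcal M$-definable and $\nu$ log-linear. Choose $A,R,D\ge1$ such that:

- $A$ bounds $\|a\|$ and $\|\omega\|$;
- $R$ bounds the norm of $(\Delta_e,F(e))$ for every arc;
- each form has at most $D^j$ arcs with $j$ violations, for every $j\ge1$.

When $L$ is defined by a set of inviolable constraints, one can take $\|a\|\le\sqrt m$.

Accuracy is measured by the three quantities in (30). The last two sums run over arcs $e:y\to z$ with $|e|=1$.

$$\begin{aligned}
\mathrm{Err}&=\sum_{y\in L}\nu(y)(1-1/Z_y)\\
\mathrm{Over}&=\sum_{\rm exits}\nu(y)/Z_z\\
\mathrm{Dist}&=\sum_{\rm internal}\sqrt{\nu(y)\nu(z)}\ \min\Big\{1,\Big(\log\frac{q(z)}{q(y)}-\log\frac{\nu(z)}{\nu(y)}\Big)^2\Big\}
\end{aligned} \tag{30}$$

The first is the error rate on licit forms. The second is the expected number of illicit minimal neighbors of a random licit form which surface faithfully. The third measures how far the learner misjudges the relative frequencies within minimal pairs.

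Set $\epsilon=\delta/(208D^2)$ and $\kappa=2D\epsilon$. Choose the ceiling, the number $T$ of data, and the plasticity as in (31).

$$\Lambda=\log\frac1\epsilon,\qquad W=A^2R+\Lambda(A+\sqrt f),\qquad T\ge\Big(\frac{36WR}{\delta^2\epsilon^4}\Big)^2,\qquad\eta=\frac W{R\sqrt T} \tag{31}$$

Then $\tau=\eta T$ is at least $36W^2/(\delta^2\epsilon^4)$. The sum of $\epsilon^{|e|}$ over the arcs from any one form is at most $\kappa$. Put

$$J=\sum_{{\rm internal}\ e:y\to z}\epsilon^{|e|}\sqrt{\nu(y)\nu(z)}.$$

By symmetry and the inequality of the means, $J\le\kappa$. Angle brackets will denote the expectation of the average over $t=1,\dots,T$.

*Errors on licit forms.* Write $\theta=(w,v)$. Let $\theta^\circ$ have markedness weights $\omega/2+(AR/2+\Lambda)a$ and all faithfulness weights equal to $\Lambda$. Then $\|\theta^\circ\|\le W$. Under $\theta^\circ$, an internal arc has $\exp(-h_e)=\epsilon^{|e|}\sqrt{\nu(z)/\nu(y)}$, and an exit has $\exp(-h_e)\le\epsilon^{|e|+1}$. Hence $\mathcal L(\theta^\circ)\le J+\kappa^2$.

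Each round is a stochastic gradient step for $\mathcal L$, followed by projection on a convex set which contains $\theta^\circ$. The usual argument (Zinkevich, 2003) expands the square and applies convexity to give

$$E_t\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2\eta\big(\mathcal L(\theta_t)-\mathcal L(\theta^\circ)\big)+\eta^2R^2.$$

Summing over $t$ yields

$$E\|\theta_{T+1}-\theta^\circ\|^2+2\tau\big(\langle\mathcal L\rangle-\mathcal L(\theta^\circ)\big)\le2W^2. \tag{32}$$

Since $W^2/\tau\le\kappa^2$, we get $\langle\mathcal L\rangle\le J+2\kappa^2$. As $1-1/Z\le\log Z$, it follows that $\langle\mathrm{Err}\rangle\le2\kappa\le\delta$.

*Frequencies.* For an internal arc $e:y\to z$, put $x_e=(w-\omega/2)\cdot\Delta_e$. Since no $\mathcal F$ weight exceeds $\Lambda$, we have $Z_y\ge1+G_y$, where

$$G_y=\sum_{{\rm internal}\ e\text{ from }y}\epsilon^{|e|}\sqrt{\nu(z)/\nu(y)}\ \min\{\exp(-x_e),3\}.$$

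By Cauchy–Schwarz and symmetry, $\sum_y\nu(y)G_y^2\le9\kappa^2$. Therefore

$$\mathcal L\ \overset{(a)}{\ge}\ \sum_y\nu(y)G_y-\frac92\kappa^2\ \overset{(b)}{\ge}\ J+\frac12\sum_{\rm internal}\epsilon^{|e|}\sqrt{\nu(y)\nu(z)}\,\min\{x_e^2,1\}-\frac92\kappa^2. \tag{33}$$

Step (33a) uses $\log(1+G)\ge G-G^2/2$. Step (33b) pairs each arc with its reverse and uses

$$\min\{\exp(-x),3\}+\min\{\exp(x),3\}\ge2+\min\{x^2,1\}.$$

Comparing (33) with $\langle\mathcal L\rangle\le J+2\kappa^2$ bounds the average of the last sum in (33) by $13\kappa^2$. The difference of logarithms in (30) equals $-2x_e$. Thus $\langle\mathrm{Dist}\rangle\le52\kappa^2/\epsilon=\delta$.

*Illicit neighbors.* By (2), the quantity $a\cdot w$ is unchanged by internal arcs and gains at least $\eta$ from each exit. By (32), $E\|\theta_{T+1}-\theta^\circ\|^2\le4\tau$, and so $E\|w_{T+1}\|\le3\sqrt\tau$. Consequently

$$\langle\pi_{\rm out}\rangle\le\frac{E[a\cdot w_{T+1}]}{\tau}\le\frac{3A}{\sqrt\tau}\le\frac{\delta\epsilon^2}2.$$

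For an exit $e:y\to z$ with $|e|=1$, symmetry gives $1/Z_z\le\exp(h_{\bar e})\le\epsilon^{-2}\exp(-h_e)$. Since also $1/Z_z\le1$,

$$\nu(y)/Z_z\le\nu(y)(1-1/Z_y)+\epsilon^{-2}\pi_e.$$

Each form has at most $D$ such exits. Hence $\langle\mathrm{Over}\rangle\le2\kappa D+\delta/2\le\delta$. This establishes theorem 3.

**Theorem 3** *Assume (1). Let $L$ be $\mathcal M$-definable and $\nu$ log-linear. Run the model from zero weights, with the ceiling and constant plasticity in (31). At a time chosen uniformly from $1,\dots,T$, each of the three quantities in (30) has expectation at most $\delta$. The number $T$ of data required is polynomial in $A,R,D,f$ and $1/\delta$. It does not otherwise depend on the number of forms or on how rare the rarest licit form is.* ■

Theorem 3 covers only minimal pairs and minimal neighbors, and it counts data rather than the cost of sampling a candidate. Theorem 1 covers all forms, but without a polynomial bound. Neither treats asymmetric faithfulness or languages which are not $\mathcal M$-definable.
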